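# Why does a random contingency table with smooth margins look typical?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be uniformly distributed among the non-negative integer $m\times n$ matrices with prescribed row and column sums, and let $Z$ be the typical (maximum entropy) table with the same sums. Assume that $n\ge m$, that $m$ is large, and that the margins are smooth: the row sums are comparable, the column sums are comparable, and the average entry is bounded away from $0$. Barvinok proved that, with high probability, the sums of $D$ and of $Z$ over a given positive fraction of the positions then agree up to a relative error $O(m^{-1/3}\ln n)$. We give a short, self-contained proof, which under the same hypotheses yields the error $O(m^{-1/2}\ln n)$. The required lower bound for the number of tables comes from Kolmogorov's maximal inequality and the fact that evening out the margins cannot decrease the number of tables.

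*Key words and phrases:* contingency table, typical table, dominance order, concentration.

## 1. Introduction and the main result

**(1.1) Random contingency tables.** Let $R=(r_1,\dots,r_m)$ and $C=(c_1,\dots,c_n)$ be vectors of positive integers, each with coordinate sum $N$. We write $\Sigma(R,C)$ for the set of *contingency tables* with *margins* $(R,C)$, that is, of non-negative integer matrices whose $i$-th row sums to $r_i$ and whose $j$-th column sums to $c_j$. A *random table* is a uniformly distributed element of this finite set.

Barvinok [Ba10] proved a law of large numbers for random tables. The purpose of this paper is to derive it from first principles.

**(1.2) The typical table.** Put
$$g(x)=(x+1)\ln(x+1)-x\ln x\quad\text{for } x>0,\qquad g(0)=0,$$
and put $g(A)=\sum_{i,j}g(a_{ij})$ for a non-negative matrix $A=(a_{ij})$. By strict concavity, exactly one non-negative real matrix with margins $(R,C)$ maximizes $g$. This matrix $Z=(z_{ij})$ is the *typical table*.

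**(1.3) Smooth margins.** For $0<\delta\le1$, the margins $(R,C)$ are called *$\delta$-smooth* if
$$\frac{\delta N}{m}\le r_i\le\frac{N}{\delta m},\qquad \frac{\delta N}{n}\le c_j\le\frac{N}{\delta n}\quad\text{for all } i,j,\qquad\text{and}\qquad \frac N{mn}\ge\delta .$$

**(1.4) Notation.** A *position* is a pair $(i,j)$ with $1\le i\le m$ and $1\le j\le n$. For a set $S$ of positions we write $\sigma_S(A)=\sum_{(i,j)\in S}a_{ij}$.

The following is the main result, Theorem 1.5, of [Ba10].

**(1.5) Theorem.** *For every $0<\delta\le1$ and $\kappa>0$ there is an integer $q=q(\delta,\kappa)$ with the following property. Let $(R,C)$ be $\delta$-smooth margins with $n\ge m\ge q$ and typical table $Z$. Let $S$ be a set of at least $\delta mn$ positions, and suppose that $\epsilon=\delta m^{-1/3}\ln n$ is at most $1$. Then a random table $D\in\Sigma(R,C)$ satisfies*
$$\mathbf{Pr}\bigl\{(1-\epsilon)\sigma_S(Z)\le\sigma_S(D)\le(1+\epsilon)\sigma_S(Z)\bigr\}\ \ge\ 1-2n^{-\kappa n}.$$

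Our argument leads directly to a sharper statement.

**(1.6) Theorem.** *Let $0<\delta\le 1$ and $\kappa>0$. Let $(R,C)$ be $\delta$-smooth margins with $n\ge m\ge\exp\{48\delta^{-4}\}$ and typical table $Z$. Then, for every set $S$ of positions, a random table $D\in\Sigma(R,C)$ satisfies*
$$\mathbf{Pr}\left\{|\sigma_S(D)-\sigma_S(Z)|\le\frac{5\sqrt{\kappa+10}}{\delta}\cdot\frac{N\ln n}{\sqrt m}\right\}\ \ge\ 1-2n^{-\kappa n}.$$

**(1.7) Earlier work.** The proof in [Ba10] compares $D$ with a matrix of independent geometric random variables with expectation $Z$, an idea attributed there to Hartigan; see also [BH10]. We keep this framework. Within it, [Ba10] needs four things:

- (a) the bound $|\Sigma(R,C)|\ge N^{-\gamma(m+n)}e^{g(Z)}$ of [Ba09], where $\gamma$ is an absolute constant;
- (b) a lower bound for the entries of $Z$, taken from [B+10];
- (c) estimates for both tails, and the removal of the rows in which $Z$ has large entries;
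- (d) a reduction of general $N$ to polynomially bounded $N$, using lattice rounding, the volume estimates of [D+97], and the stability of $Z$ under scaling.

The deepest ingredient is (a), which rests on estimates for permanents. Brändén, Leake and Pak [BLP23] sharpened it by means of Lorentzian polynomials. Leake and Mohammadi Yekta [LY26] recently obtained such bounds for all totally unimodular systems, by proving log-concavity of lattice point counts along lines and applying Gurvits's capacity method.

Lyu and Mukherjee [LM24] extend the comparison to general distributions of the entries. Their concentration results assume that the entries of $Z$ are bounded, which smoothness does not guarantee. Their Theorem 1.14 replaces (a) by a probabilistic argument, but for $m=n$ it loses a factor exceeding $\exp\{n^{3/2}\}$, too much for the $\epsilon$ of Theorem 1.5.

**(1.8) The idea of the proof.** To bound $|\Sigma(R,C)|$ from below, we do not try to hit the margins exactly. We sort $R$ and $C$ and count the matrices whose margins have *partial sums* at most those of $R$ and $C$. No such margins admit more tables than $(R,C)$ does, and Kolmogorov's inequality controls all the partial sums at once. This replaces (a) and is, as far as we know, new. The resulting bound needs smoothness and is weaker than those of [BLP23] and [LY26], but it suffices.

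Item (b) takes three lines. Item (c) reduces to one estimate, because the upper tail for $S$ is the lower tail for the complement of $S$, and lower tails of non-negative variables require only second moments. Item (d) disappears. We lose one factor $N+1$ for each of the $m+n-1$ independent constraints, and we regain these factors, up to powers of $mn/\delta^2$, because $m+n-1$ entries of a table are determined by the others.

Several of the tools are known. Monotonicity of the number of tables in the dominance order appears in [Ba07], and the proof by two rows used below is sketched in [Pa19]. The gain from the determined entries is the device of Shapiro [Sh10, Theorem 1], and a similar conditioning appears in [LM24]. The lower tail inequality is standard; see [Ma03]. We prove all three. The only result we quote is Kolmogorov's inequality.

In Section 2, we introduce the geometric matrix and prove two estimates for $Z$.

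In Section 3, we bound the number of tables from below.

In Section 4, we prove Theorems 1.6 and 1.5.

## 2. Preliminaries: the typical table and the geometric matrix

From now on, $(R,C)$ are $\delta$-smooth, $n\ge m$, and $\ln m\ge48\delta^{-4}$. After permuting rows and columns, we may assume that
$$r_1\le\dots\le r_m\qquad\text{and}\qquad c_1\le\dots\le c_n .$$

**(2.1) The geometric matrix.** All entries of $Z$ are positive. Otherwise, since $g'(0+)=+\infty$, a small step from $Z$ towards the positive matrix $(r_ic_j/N)$ would increase $g$. Hence there are Lagrange multipliers $\lambda_i,\mu_j$ such that
$$\theta_{ij}:=g'(z_{ij})=\ln\left(1+\frac1{z_{ij}}\right)=\lambda_i+\mu_j .\tag{2.1.1}$$
Note that
$$g(z_{ij})=\ln(1+z_{ij})+\theta_{ij}z_{ij}\ \le\ \ln(1+z_{ij})+1.\tag{2.1.2}$$

Let $X=(x_{ij})$ have independent geometric entries, with
$$\mathbf{Pr}\{x_{ij}=d\}=\frac{e^{-\theta_{ij}d}}{1+z_{ij}}=\exp\bigl\{-g(z_{ij})-\theta_{ij}(d-z_{ij})\bigr\}\quad\text{for } d=0,1,\dots\tag{2.1.3}$$
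Then
$$\mathbf E\,x_{ij}=z_{ij}\qquad\text{and}\qquad\operatorname{var}x_{ij}=z_{ij}(1+z_{ij})=\frac1{4\sinh^2(\theta_{ij}/2)}\le\frac1{\theta_{ij}^2}.\tag{2.1.4}$$
If $D=(d_{ij})$ has the same margins as $Z$, then $\sum_{i,j}\theta_{ij}(d_{ij}-z_{ij})=0$ by (2.1.1). Multiplying the probabilities (2.1.3), we recover Theorem 1.7 of [Ba10]:
$$\mathbf{Pr}\{X=D\}=e^{-g(Z)}\quad\text{for every } D\in\Sigma(R,C).\tag{2.1.5}$$

Part (1) of the next lemma is a variant of the bound from [B+10], which gives $\delta^3$ in place of $\delta^2$.

**(2.2) Lemma.** *We have*

1. $z_{ij}\ge\dfrac{\delta^2N}{mn}$ *for all $i,j$;*
2. $\displaystyle\sum_{i,j}\mathbf E\,x_{ij}^2\le V$, *where* $V=\dfrac{3N^2\ln m}{\delta^2mn}$.

*Proof.* By (2.1.1), $1/z_{ij}=e^{\lambda_i+\mu_j}-1$, so a row with a larger $\lambda_i$ has a smaller sum. Thus $\lambda_1\ge\dots\ge\lambda_m$, likewise $\mu_1\ge\dots\ge\mu_n$, and $z_{ij}$ is non-decreasing in each index. Moreover,
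$$\frac1{z_{i1}z_{1j}}-\frac1{z_{11}z_{ij}}=\left(e^{\lambda_1}-e^{\lambda_i}\right)\left(e^{\mu_1}-e^{\mu_j}\right)\ge0 .$$
Summing $z_{11}z_{ij}\ge z_{i1}z_{1j}$ over $i$ and $j$ gives $z_{11}N\ge r_1c_1\ge\delta^2N^2/(mn)$. As $z_{11}$ is the smallest entry, Part (1) follows.

Monotonicity along the $j$-th column gives $z_{ij}\le c_j/(m-i+1)$. Therefore
$$\sum_{i,j}z_{ij}^2\ \le\ \sum_{i=1}^m\frac{r_ic_n}{m-i+1}\ \le\ \frac{N^2(1+\ln m)}{\delta^2mn}.$$
Since $\mathbf E\,x_{ij}^2=z_{ij}+2z_{ij}^2$ and $\sum_{i,j}z_{ij}=N\le N^2/(\delta^2mn)$, the sum in Part (2) is at most $N^2(3+2\ln m)/(\delta^2mn)\le V$. ∎

## 3. A lower bound for the number of tables

**(3.1) Relaxing the margins.** Let $\Omega$ be the set of all non-negative integer $m\times n$ matrices whose row sums $R'=(r'_i)$ and column sums $C'=(c'_j)$ satisfy
$$\sum_{i\le p}r_i'\le\sum_{i\le p}r_i\quad(1\le p\le m)\qquad\text{and}\qquad\sum_{j\le p}c_j'\le\sum_{j\le p}c_j\quad(1\le p\le n).\tag{3.1.1}$$
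The vectors $R'$ and $C'$ need not be sorted and may have zero coordinates. We estimate $|\Omega|$ from both sides.

**(3.2) Lemma.** *We have $|\Omega|\le(N+1)^{m+n-1}\,|\Sigma(R,C)|$.*

*Proof.* The $m+n$ margins of a matrix in $\Omega$ lie in $\{0,\dots,N\}$, and the last is determined by the others. So it suffices to prove that $|\Sigma(R',C')|\le|\Sigma(R,C)|$ for each pair $(R',C')$ that occurs. Adding a fixed non-negative integer to the entry $(m,n)$ is injective and affects only the two full sums in (3.1.1). We may therefore assume that $R'$ and $C'$ have total $N$.

Suppose that $R'\ne R$, and let $k$ be the first index with $r_k'>r_k$. By (3.1.1) there is an $i<k$ with $r_i'<r_i$, and then
$$r_i'<r_i\le r_k<r_k'.$$
Move one unit from $r_k'$ to $r_i'$. This preserves (3.1.1), since we still have $r_h'\le r_h$ for all $h<k$, and the partial sums with $p\ge k$ do not change. It also decreases $\sum_h|r_h'-r_h|$. Thus finitely many moves turn $R'$ into $R$, and in the same way $C'$ into $C$. It remains to check that a move does not decrease the number of tables.

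Fix all rows other than $i$ and $k$. The two remaining rows must have certain column sums $b_1,\dots,b_n\ge0$, with total $b=r_i'+r_k'$. The number of ways to fill them so that row $k$ has sum $s$ is the coefficient $f(s)$ of $u^s$ in
$$\prod_{j=1}^n\left(1+u+\dots+u^{b_j}\right).$$
For any product of this form, of degree $b$, the coefficient $f(s)$ is a non-increasing function of $|s-b/2|$, $s\in\mathbb Z$. This follows by induction on the number of factors: multiplying by $1+u+\dots+u^d$ gives coefficients $\tilde f$ which are symmetric about $(b+d)/2$ and satisfy
$$\tilde f(s)-\tilde f(s-1)=f(s)-f(s-d-1)\le0\quad\text{whenever } 2s\ge b+d+1 .$$
Since $2r_k'\ge b+1$, we get $f(r_k'-1)\ge f(r_k')$. Summing over the choices of the other rows completes the proof. ∎

For the opposite estimate we use *Kolmogorov's inequality* [Bi95, Theorem 22.4]: if $\xi_1,\dots,\xi_k$ are independent, with mean $0$ and finite variance, then for every $a>0$
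$$\mathbf{Pr}\Bigl\{\max_{p\le k}|\xi_1+\dots+\xi_p|\ge a\Bigr\}\le a^{-2}\sum_{i=1}^k\operatorname{var}\xi_i .$$
The case $k=1$ is Chebyshev's inequality.

**(3.3) Lemma.** *We have $|\Omega|\ge m^{-5n}e^{g(Z)}$.*

*Proof.* We fill a thin border of the matrix with small entries, which leaves room for the fluctuations of $X$ elsewhere. Let
$$m_0=\lceil\ln m\rceil,\qquad n_0=\left\lceil\frac{n\ln m}m\right\rceil,\qquad a=\frac{\delta N\ln m}{2m},$$
and let $W$ be the set of positions with $i\le m_0$ or $j\le n_0$. Then $|W|\le2n(1+\ln m)$ and, by smoothness,
$$r_1+\dots+r_{m_0}\ge2a\qquad\text{and}\qquad c_1+\dots+c_{n_0}\ge2a.\tag{3.3.1}$$

*Entries outside $W$.* Put $y_{ij}=x_{ij}-z_{ij}$ outside $W$ and $y_{ij}=0$ on $W$. Consider the three conditions
$$\max_{p\le m}\sum_{i\le p}\sum_jy_{ij}\le a,\qquad\max_{p\le n}\sum_{j\le p}\sum_iy_{ij}\le a,\qquad\sum_{i,j}\theta_{ij}y_{ij}\ge-2n.\tag{3.3.2}$$
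Apply Kolmogorov's inequality to the row sums of $(y_{ij})$, and then to its column sums. By Lemma 2.2, each of the first two conditions fails with probability at most
$$\frac V{a^2}=\frac{12m}{\delta^4n\ln m}\le\frac14 .$$
By (2.1.4) and Chebyshev's inequality, the third fails with probability at most $mn/(2n)^2\le1/4$. So all three hold with probability at least $1/4$.

By (2.1.3), each value of the array $(x_{ij})_{(i,j)\notin W}$ satisfying the third condition has probability at most $e^{2n}\prod_{(i,j)\notin W}e^{-g(z_{ij})}$. Hence the number of arrays satisfying (3.3.2) is at least
$$\frac14e^{-2n}\prod_{(i,j)\notin W}e^{g(z_{ij})}.$$

*Entries in $W$.* Extend such an array to a matrix $A$ by placing an arbitrary integer from $[0,z_{ij}/2]$ in each position $(i,j)\in W$. The number $h$ of choices for this integer satisfies $h\ge1$ and $2h>z_{ij}$. So, by (2.1.2),
$$h\ \ge\ \frac{1+z_{ij}}3\ \ge\ \frac{e^{g(z_{ij})}}9 .$$

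Every matrix $A$ so obtained lies in $\Omega$. Indeed, consider the sum of the entries in the first $p$ rows of $A-Z$. If $p\le m_0$, all its terms are negative. If $p>m_0$, the positions in $W$ contribute at most $-a$ by (3.3.1), and the others contribute at most $a$ by (3.3.2). The same holds for columns.

Consequently,
$$|\Omega|\ \ge\ \frac14\,e^{-2n}\,9^{-2n(1+\ln m)}\,e^{g(Z)}\ \ge\ m^{-5n}e^{g(Z)},$$
where we used $2\ln9<4.4$ and $\ln m\ge48$. ∎

Together, the two lemmas give the bound we need.

**(3.4) Corollary.** *For $\delta$-smooth margins with $n\ge m\ge\exp\{48\delta^{-4}\}$,*
$$|\Sigma(R,C)|\ \ge\ m^{-5n}\,(N+1)^{-(m+n-1)}\,e^{g(Z)}.$$

## 4. Proofs of Theorems 1.5 and 1.6

**(4.1) Lemma.** *For every set $S$ of positions and every $t>0$,*
$$\mathbf{Pr}\{\sigma_S(X)\le\sigma_S(Z)-t\}\le e^{-t^2/(2V)}.$$

*Proof.* Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, for every $s>0$ we have
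$$\mathbf E\,e^{-sx_{ij}}\le\exp\left\{-sz_{ij}+\frac{s^2}2\,\mathbf E\,x_{ij}^2\right\}.$$
By independence, Markov's inequality and Lemma 2.2, the probability in question is at most $\exp\{-st+s^2V/2\}$. Take $s=t/V$. ∎

**(4.2) Proof of Theorem 1.6.** Let
$$t=\frac{\sqrt{6(\kappa+10)}}{\delta}\cdot\frac{N\ln n}{\sqrt m},\qquad\text{so that}\qquad\frac{t^2}{2V}=(\kappa+10)\frac{n\ln^2n}{\ln m}\ge(\kappa+10)\,n\ln n,$$
and let
$$\mathcal B=\{D\in\Sigma(R,C):\ \sigma_S(D)\le\sigma_S(Z)-2t\}.$$

Let $L$ consist of the $m+n-1$ positions in the first row or the first column. Since $r_1$ and $c_1$ are the smallest row and column sums, $\sigma_L(Z)\le r_1+c_1\le2N/m\le t$. Hence $X\in\mathcal B$ implies
$$\sigma_{S\setminus L}(X)\le\sigma_{S\setminus L}(Z)-t .$$
This event depends only on the entries outside $L$, and by Lemma 4.1 its probability is at most $n^{-(\kappa+10)n}$.

Given the entries outside $L$, at most one choice of the entries in $L$ produces the margins $(R,C)$. By (2.1.3), that choice has probability at most $\prod_{(i,j)\in L}(1+z_{ij})^{-1}$. Using (2.1.5) and Part (1) of Lemma 2.2, we obtain
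$$|\mathcal B|\,e^{-g(Z)}=\mathbf{Pr}\{X\in\mathcal B\}\le\left(1+\frac{\delta^2N}{mn}\right)^{-(m+n-1)}n^{-(\kappa+10)n}.$$

We now divide by the bound of Corollary 3.4. The dependence on $N$ cancels, because
$$\frac{N+1}{1+\delta^2N/(mn)}\le\frac{mn}{\delta^2}\le n^{5/2},$$
where the last step uses $n\ge\delta^{-4}$. As $m+n-1\le2n$, we get
$$\frac{|\mathcal B|}{|\Sigma(R,C)|}\le m^{5n}\,n^{5n}\,n^{-(\kappa+10)n}\le n^{-\kappa n}.$$

The same bound holds for the complement $\overline S$ of $S$. Since $D$ and $Z$ both have total $N$,
$$\sigma_{\overline S}(D)-\sigma_{\overline S}(Z)=-\bigl(\sigma_S(D)-\sigma_S(Z)\bigr).$$
Therefore $|\sigma_S(D)-\sigma_S(Z)|<2t$ with probability at least $1-2n^{-\kappa n}$. It remains to note that $2\sqrt6<5$. ∎

**(4.3) Proof of Theorem 1.5.** Choose $q$ so that
$$q\ge\exp\{48\delta^{-4}\}\qquad\text{and}\qquad q^{1/6}\ge5\delta^{-5}\sqrt{\kappa+10}.$$
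If $|S|\ge\delta mn$, then $\sigma_S(Z)\ge\delta^3N$ by Part (1) of Lemma 2.2. Hence for $n\ge m\ge q$,
$$\frac{5\sqrt{\kappa+10}}{\delta}\cdot\frac{N\ln n}{\sqrt m}\ \le\ \frac{\delta\ln n}{m^{1/3}}\cdot\delta^3N\ \le\ \epsilon\,\sigma_S(Z),$$
and Theorem 1.6 gives the claim. ∎

## References

[Ba07] A. Barvinok, *Brunn–Minkowski inequalities for contingency tables and integer flows*, Advances in Mathematics **211** (2007), 105–122.

[Ba09] A. Barvinok, *Asymptotic estimates for the number of contingency tables, integer flows, and volumes of transportation polytopes*, International Mathematics Research Notices **2009** (2009), 348–385.

[Ba10] A. Barvinok, *What does a random contingency table look like?*, Combinatorics, Probability and Computing **19** (2010), 517–539; arXiv:0806.3910.

[BH10] A. Barvinok and J.A. Hartigan, *Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes*, Advances in Applied Mathematics **45** (2010), 252–289.

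[B+10] A. Barvinok, Z. Luria, A. Samorodnitsky, and A. Yong, *An approximation algorithm for counting contingency tables*, Random Structures & Algorithms **37** (2010), 25–66.

[Bi95] P. Billingsley, *Probability and Measure*, third edition, Wiley, New York, 1995.

[BLP23] P. Brändén, J. Leake, and I. Pak, *Lower bounds for contingency tables via Lorentzian polynomials*, Israel Journal of Mathematics **253** (2023), 43–90.

[D+97] M. Dyer, R. Kannan, and J. Mount, *Sampling contingency tables*, Random Structures & Algorithms **10** (1997), 487–506.

[LY26] J. Leake and M. Mohammadi Yekta, *Log-concavity and approximate counting for totally unimodular polytopes*, preprint arXiv:2609.39917 (2026).

[LM24] H. Lyu and S. Mukherjee, *Large random matrices with given margins*, preprint arXiv:2407.14942 (2024).

[Ma03] A. Maurer, *A bound on the deviation probability for sums of non-negative random variables*, Journal of Inequalities in Pure and Applied Mathematics **4** (2003), Article 15.

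[Pa19] I. Pak, *Combinatorial inequalities*, Notices of the American Mathematical Society **66** (2019); expanded version arXiv:1904.01656.

[Sh10] A. Shapiro, *Bounds on the number of integer points in a polytope via concentration estimates*, preprint arXiv:1011.6252 (2010).
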